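# Bilinear Programming and Linear Complementarity: Short Proofs of Subproblem Equivalence and Finite Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Al-Khayyal showed that, on a box containing a solution of a linear complementarity problem, the convex envelope subproblem of the Al-Khayyal–Falk algorithm is equivalent to a linear program with working bases of order $n$. We prove this theorem in full, with no case analysis, by showing that the two problems minimize nonnegative functions with the same zeros. We also give a short proof that the resulting procedure is finite, provided that all solutions in the initial box are strictly complementary and that branching follows a safeguarded largest-product rule. Two examples show that neither proviso can simply be dropped.

**Key Words:** Bilinear Programming, Linear Complementarity Problem, Branch-and-Bound, Finite Convergence.

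---

Al-Khayyal [1] adapted the branch-and-bound method of Al-Khayyal and Falk [3] to the linear complementarity problem (LCP). Given a real $n\times n$ matrix $M$ and a real $n$-vector $q$, this problem asks for a point $z=(x,y)$ with

$$
z\in S=\{(x,y): -Mx+y=q\},\qquad z\ge 0,\qquad x^Ty=0. \tag{1}
$$

Such a point is a *complementary solution*. It is *strictly complementary* if $x_i+y_i>0$ for all $i$. The method subdivides a box, and on each piece it minimizes the convex envelope of $x^Ty$ subject to $z\in S$.

The main theorem of [1], numbered Theorem 3 there, replaces this subproblem by a smaller linear program. Its proof uses a preliminary lemma on optimal values and then treats the two directions separately, in five cases altogether. In Section 1 we obtain both directions at once from a single identity, with no additional hypothesis. We know of no earlier simplification. Our comparisons are with the report [1]; we have not seen the later journal note [2].

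The report also argues that the procedure is finite under nondegeneracy, taking convergence of the subproblem solutions as given. In Section 2 we prove that implication for any branching rule, assuming only that the limit is strictly complementary. We then derive the required convergence from an explicit branching rule. Some restriction on branching is unavoidable: Section 3 shows that the description in [1], read literally, permits cycling on a nondegenerate problem. None of our proofs relies on a result of [1] or [3].

## 1. Subproblem Equivalence

A *box* is a set $\Omega=\{z:\ell\le z\le u\}$, where $\ell=(\ell_x,\ell_y)$ and $u=(u_x,u_y)$ satisfy $0\le \ell<u$ componentwise. For $i=1,\dots,n$, define the affine functions

$$
a_i(z)=\ell_{y_i}x_i+\ell_{x_i}y_i,\qquad b_i(z)=u_{y_i}x_i+u_{x_i}y_i-u_{x_i}u_{y_i},
$$

and let $C=\{z\ge \ell: b_i(z)\le a_i(z)\text{ for all } i\}$. The two subproblems, numbered (4) and (5) in [1], are

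$$
\text{minimize}\quad \phi(z)=\sum_{i=1}^n\max\{a_i(z),b_i(z)\}\quad\text{subject to}\quad z\in S\cap\Omega \tag{2}
$$

and

$$
\text{minimize}\quad \psi(z)=\sum_{i=1}^n a_i(z)\quad\text{subject to}\quad z\in S\cap C. \tag{3}
$$

To see the shape of $C$, rescale $\Omega$ to the unit cube by

$$
s_i=\frac{x_i-\ell_{x_i}}{u_{x_i}-\ell_{x_i}},\qquad t_i=\frac{y_i-\ell_{y_i}}{u_{y_i}-\ell_{y_i}}.
$$

Then $b_i-a_i=(u_{x_i}-\ell_{x_i})(u_{y_i}-\ell_{y_i})(s_i+t_i-1)-\ell_{x_i}\ell_{y_i}$. Call $\Omega$ *admissible* if $\ell_{x_i}\ell_{y_i}=0$ for all $i$. Any box containing a complementary solution is admissible, because $0\le\ell_{x_i}\ell_{y_i}\le x_iy_i$ on $\Omega$. For an admissible box, $C$ is a product of triangles:

$$
C=\{z: s_i\ge0,\ t_i\ge0,\ s_i+t_i\le1\text{ for all } i\}\subset\Omega. \tag{4}
$$

**Theorem 1** (Al-Khayyal) *Either $S\cap\Omega$ contains no complementary solution, or problems (2) and (3) have the same optimal solutions and both have optimal value zero.*

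**Proof** Let $z^*\in S\cap\Omega$ be a complementary solution. Then $C\subset \Omega$ by (4). On $\Omega$, every term on the right side of

$$
\phi=\psi+\sum_{i=1}^n\max\{0,\,b_i-a_i\}
$$

is nonnegative, and the sum over $i$ vanishes exactly on $C$. Thus both objectives are nonnegative on their feasible sets, and

$$
\{z\in S\cap\Omega:\phi(z)=0\}=\{z\in S\cap C:\psi(z)=0\}.
$$

This set contains $z^*$, since for every $i$

$$
a_i(z^*)\le 2x_i^*y_i^*=0,\qquad b_i(z^*)=x_i^*y_i^*-(u_{x_i}-x_i^*)(u_{y_i}-y_i^*)\le0 .
$$

It is therefore the optimal set of both problems. ∎

The reduction in basis size follows by the generalized upper bounding device of Dantzig and Van Slyke [6]. On an admissible box, problem (3) has nonnegative variables $s_i,t_i$ and slacks $r_i$, subject to the $n$ equations of $S$ and the $n$ equations $s_i+t_i+r_i=1$. A basis must include a column from each triple $(s_i,t_i,r_i)$, or it would have a zero row. Select one basic column from each triple and subtract it from the other basic columns of that triple. After reordering, the basis becomes

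$$
\begin{pmatrix}W&*\\0&I_n\end{pmatrix},
$$

so only the $n\times n$ matrix $W$ needs to be factored.

## 2. Finite Convergence

The procedure starts from a box $\Omega_0$ with $\ell=0$. While unprocessed boxes remain, it selects one, $\Omega$, and performs the following steps.

1. Solve (3). If it is infeasible or has positive value, fathom $\Omega$. Otherwise let $\bar z=(\bar x,\bar y)$ be an optimal solution.

2. Find an optimal solution $\tilde z$ of the linear program
$$
\text{minimize}\quad \bar y^Tx+\bar x^Ty\quad\text{subject to}\quad z\in S\cap\Omega. \tag{5}
$$
Let $w$ minimize $x^Ty$ on the segment from $\bar z$ to $\tilde z$. If $w$ is complementary, stop and return it.

3. Choose an index $I$ and a cut point $(\alpha,\beta)>0$. Split $\Omega$ into four pieces along $x_I=\alpha$ and $y_I=\beta$. Discard the piece with $x_I\ge\alpha$ and $y_I\ge\beta$, and keep the other three as the children of $\Omega$.

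We call the piece with $x_I\le\alpha$ and $y_I\le\beta$ the *lower child*. Note that Step 2 stops whenever $\bar z$ or $\tilde z$ is complementary.

The next result covers the situation analyzed in [1, Section 2], where the points $\bar z$ along a path of the tree are assumed to converge to a nondegenerate solution. It does not depend on how the boxes are generated.

**Lemma 2** *Let $\Omega_1\supset\Omega_2\supset\cdots$ be boxes, and let $\bar z^k\in S\cap\Omega_k$ converge to a strictly complementary solution $z^*$. Let $\tilde z^k$ be any optimal solution of (5) for $\bar z^k$ and $\Omega_k$. Then $\tilde z^k$ is complementary for all large $k$.*

**Proof** The boxes are closed and nested, so each contains $z^*$. The *pattern* of $\tilde z^k$ records which coordinates are at their lower bounds in $\Omega_k$ and which are at their upper bounds. It determines the cone of feasible directions of $S\cap\Omega_k$ at $\tilde z^k$.

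There are finitely many patterns, so for every large $k$ the pattern of $\tilde z^k$ recurs at infinitely many $\tilde z^m$. Fix such a $k$. The direction $z^*-\tilde z^k$ is feasible at $\tilde z^k$, and hence at each of these $\tilde z^m$. Optimality of $\tilde z^m$ gives

$$
(\bar y^m)^T(x^*-\tilde x^k)+(\bar x^m)^T(y^*-\tilde y^k)\ge0 .
$$

Letting $m\to\infty$, we obtain

$$
\sum_{i=1}^n\left(y_i^*\tilde x_i^k+x_i^*\tilde y_i^k\right)\le 2(x^*)^Ty^*=0 .
$$

All the products on the left are nonnegative, so all vanish. For each $i$, one of $x_i^*,y_i^*$ is positive, and therefore one of $\tilde y_i^k,\tilde x_i^k$ is zero. ∎

To remove the convergence assumption we must specify Step 3. When that step is reached, $\psi(\bar z)=0$ and $\bar x^T\bar y>0$. Any index with $\bar x_I\bar y_I>0$ then has $\ell_{x_I}=\ell_{y_I}=0$, because $a_I(\bar z)=0$.

**Branching Rule** Choose $I$ to maximize $\bar x_i\bar y_i$, and choose any cut point satisfying

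$$
\alpha>0,\qquad\beta>0,\qquad \frac{\alpha}{u_{x_I}}+\frac{\beta}{u_{y_I}}\le1. \tag{6}
$$

Under this rule the children of an admissible box are admissible boxes. By (4), the cut point $(\bar x_I,\bar y_I)$ always satisfies (6). Since every term of $\phi$ vanishes at $\bar z$, this choice is the familiar one from [3]: cut at the subproblem solution, in the pair where the product most exceeds its envelope. The $I$-th pair of $w$, which is the cut point used in [1], is also allowed whenever it satisfies (6).

**Theorem 3** *Suppose that every complementary solution in $\Omega_0$ is strictly complementary and that the Branching Rule is used. Then the procedure ends after finitely many boxes, whatever the order of processing and the choice among optimal solutions. It returns a complementary solution if $\Omega_0$ contains one.*

**Proof** No solution is lost in Step 1, by Theorem 1. None is lost in Step 3, since $x_Iy_I>0$ on the discarded piece. It remains to prove finiteness.

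An infinite tree with at most three children per node has an infinite path. On such a path, some index $I$ is chosen at infinitely many boxes $\Omega_1\supset\Omega_2\supset\cdots$. All of these have $\ell_{x_I}=\ell_{y_I}=0$, so the path leaves each of them through its lower child.

Let $A_k$ be the value of $u_{x_I}u_{y_I}$ in $\Omega_k$. By (6) and the arithmetic–geometric mean inequality, the cut point of $\Omega_k$ satisfies $A_{k+1}=\alpha\beta\le A_k/4$. Hence the points found in Step 1 satisfy

$$
(\bar x^k)^T\bar y^k\le n\,\bar x_I^k\bar y_I^k\le nA_k\to0 .
$$

By compactness, a subsequence of these points converges to a complementary solution in $\Omega_0$. Lemma 2, applied to this subsequence, shows that some $\tilde z^k$ is complementary. The procedure would then have stopped at $\Omega_k$, a contradiction. ∎

The nondegeneracy hypothesis of [1] implies the strict complementarity used here. At a nondegenerate extreme point of $S\cap\Omega_0$ exactly $n$ bounds are active. A complementary solution already has a zero in each of its $n$ pairs, so no pair can have two. Theorem 3 also applies when $\Omega_0$ contains no solution, and the procedure then establishes this in finitely many steps.

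## 3. Concluding Remarks

The Branching Rule is more specific than the description in [1], which cuts at $w$ in a pair with positive product. That description can cycle if ties in (3) are broken unfavorably. Take $\Omega_0=[0,20]^6$ and

$$
y_1=1+x_1,\qquad y_2=6-2x_1+x_3,\qquad y_3=1-x_1-x_2 .
$$

Every nonnegative point of $S$ has $x_1\le1$, and hence $y_1,y_2>0$. The only complementary solution is therefore $x=0$, $y=(1,6,1)$, which is a nondegenerate extreme point.

At the root $\psi\equiv0$, and Step 1 may return the vertex $\bar x=(0,1,0)$, $\bar y=(1,6,0)$. On $S$ the objective of (5) is then $6-x_1+6x_2+x_3$, with unique minimizer $\tilde x=(1,0,0)$, $\tilde y=(2,4,0)$. Along the segment $x=(1-\tau,\tau,0)$, $0\le\tau\le1$, we have $x^Ty=2+\tau+3\tau^2$, so $w=\tilde z$. Cutting at $w$ forces $I=1$ and $(\alpha,\beta)=(1,2)$.

The children with $x_1\ge1$ or $y_1\ge2$ meet $S$ only where $(x_1,y_1)=(1,2)$. Their objectives $\psi$ are positive there, so they are fathomed. In the lower child, $\bar z$ still solves (3) and leads to the same $w$. The cut now falls at the upper corner of $[0,1]\times[0,2]$, and the same box is reproduced indefinitely.

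Strict complementarity cannot be dropped from Theorem 3 either. Take $M=I_2$, $q=0$ and $\Omega_0=[0,1]^4$, so that the origin is the only solution. Consider a box with $(x_1,y_1)\in[0,h]^2$ and $(x_2,y_2)\in[0,1]^2$. Steps 1 and 2 may return $\bar x=\bar y=(h/2,0)$ and $\tilde x=\tilde y=(0,1)$, and the segment joining these points misses the origin. The Branching Rule allows the cut $(h/2,h/2)$ in the first pair. The lower child has the same form with $h$ halved, and the other two children are fathomed, so the run never ends.

Several ingredients of our proofs come from earlier work. The underestimator $\phi$ is that of McCormick [8] and of Al-Khayyal and Falk [3]. The inclusion $C\subset\Omega$, the vanishing of both optimal values, and the observation that an index can recur only through the lower child are all in [1], and were reproved above. For $\ell=0$, the inequalities $b_i\le a_i$ are the bound cuts used by Yu, Mitchell and Pang [9]. Ending a convergent process with one linearized subproblem is the idea of [1], developed in general form by Al-Khayyal and Kyparisis [4] and by Burke and Ferris [5]. Lemma 2 adapts to moving bounds the classical stability of linear programs under small changes in the objective; see Mangasarian and Meyer [7]. The contribution of this note is the comparison of zero sets, which removes the case analysis from Theorem 1, together with the self-contained finiteness argument and the two examples.
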